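# Spreading times of spiking networks on products of $p$-adic hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-adic Buice–Cowan theory, a zero-loop argument suggests that activity recruits $n$ neurons in a time of order $\ln n$. We study this question for the stochastic model on a product of hierarchies with dimensions $N_i$ and decay exponents $\sigma_i$, in which each connection runs along one factor. If $\sum_iN_i/\sigma_i>1$, define $\Delta>1$ by
$$\sum_i\frac{1}{(1+\sigma_i/N_i)^{\Delta/(\Delta-1)}-1}=1 .$$
For every firing rate that is bounded and at most linear, the spreading time is at least of order $(\ln n)^\Delta$. If $\sum_iN_i/\sigma_i\le1$, it exceeds every power of $\ln n$. The first bound is attained when saturation is weak or coupling is strong, provided the sides of the network are suitably balanced. For one factor, $\Delta$ is Biskup's exponent. For several factors it is a new exponent, which the spectral dimension does not determine. For $\sum_iN_i/\sigma_i>1$ and weak saturation we also obtain the logarithm of the total activity to leading order, uniformly in time. The same exponent governs graph distances in long-range percolation on $\mathbb Z^d$ with all nearest-neighbor edges and with long edges parallel to the axes.

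## I. Introduction

Cortical networks are thought to be hierarchical, and also to be small worlds in which activity reaches distant neurons quickly [1]. Zúñiga-Galindo [2] combined these features by placing the effective spike model of Buice and Cowan [3] on $\mathbb Q_p^N$, with a coupling that decays as $\Vert x\Vert_p^{-N-\sigma}$. His estimates and simulations put the small-world threshold at $\sigma=N$, where the spectral dimension $d_s=2N/\sigma$ equals $2$. His zero-loop analysis, which parallels the fractional Fisher–KPP equation [4], predicts that activity climbs a fixed number of levels per unit time. The spreading time would then be of order $\ln n$.

Reference [2] labels this law heuristic and asks for a rigorous version. It also proposes the study of products of neuron spaces. We treat the two questions together, for products of $p$-adic factors.

*Earlier work on long-range spreading.* Consider percolation on $\mathbb Z^d$ with edge probabilities of order $|x-y|^{-s}$, where $d<s<2d$. Biskup [5] proved that graph distances grow as the logarithm of the Euclidean distance to the power $1/\log_2(2d/s)+o(1)$. Biskup and Lin [6] removed the $o(1)$. Biskup and Krieger [7] found a piecewise linear growth profile at large edge density and deduced that the prefactor oscillates. Chatterjee and Dey [8] obtained the same exponent in first-passage percolation. Hallatschek and Fisher [9] explained why deterministic equations overestimate such spreading. Other recent models are studied in Refs. [10,11].

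The kernels in these works are isotropic, and the optimal paths of Refs. [5–9] split into two equal halves. We borrow two ideas from this literature: joining boxes by one long edge [5], and cutting a path at its longest edge [8,12]. On a product, each direction has its own longest edge, and the optimal paths split unevenly.

*Results and comparison with the single hierarchy.* The first result is a lower bound on the spreading time for every bounded, at most linear firing rate (Theorem 1). It rules out the logarithmic law. For one hierarchy this is what Refs. [5,8,9] would lead one to expect. For several hierarchies it requires a new argument, which cuts a path in all directions on a common schedule and averages over the schedule.

The second result is that the bound is sharp for balanced networks with weak saturation or strong coupling (Theorem 2). In that setting $d_s>2$ remains the threshold for polylogarithmic spreading. However, at fixed $d_s$ the exponent $\Delta$ can be arbitrarily large.

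The third result is the growth curve at weak saturation (Theorem 3). It shows how long the zero-loop law remains valid. It also shows that the oscillations of the prefactor depend on whether the numbers $\ln(1+\sigma_i/N_i)$ are commensurate. Theorem 4 transfers the exponent to graph distances. To our knowledge these results are new for two or more factors. Table I summarizes them.

**Table I.** The entries in the last column hold under the hypotheses of the theorems cited.

| | Prediction of Ref. [2] | This paper |
|---|---|---|
| Neuron space | one hierarchy | $D\ge1$ hierarchies |
| Threshold | $\sigma<N$ | $\sum_iN_i/\sigma_i>1$ (Theorems 1, 2) |
| Spreading time | $\ln n$ | $(\ln n)^\Delta$ (Theorems 1, 2) |
| Growth rate after saturation, $D=1$ | constant | drops each time $t$ doubles (Theorem 3) |

*Organization of the paper.* Section II defines the model. Sections III and IV give the two bounds. Section V treats weak saturation, Sec. VI treats sparse networks, and Sec. VII lists open problems. The longer proofs are in the appendices.

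*Mathematical format.* All numbered statements are proved for the full stochastic models. The one heuristic paragraph is marked. The letters $c,C$ denote positive constants that may change from line to line.

## II. The spike model on a product of hierarchies

### A. Neuron geometry

Fix $D\ge1$, primes $p_i$, dimensions $N_i$ and exponents $\sigma_i>0$. Set
$$q_i=p_i^{N_i},\qquad s_i=\frac{\sigma_i}{N_i},\qquad a_i=\frac1{1+s_i}.$$
The neurons are the points of $X=\prod_{i=1}^DX_i$, where $X_i=\mathbb Q_{p_i}^{N_i}/\mathbb Z_{p_i}^{N_i}$. We count levels upward from the leaves, so a ball of level $k\ge0$ in $X_i$ has $q_i^k$ points. A *box* is a product of balls, and its *sides* are the cardinalities of these balls.

Suppose that $x$ and $y$ differ only in coordinate $i$, and that the smallest ball containing $x_i$ and $y_i$ has level $k$. We call $(x,y)$ a *jump of type $i$ and level $k$*, and give it the weight
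$$w(x,y)=w_i\,q_i^{-(1+s_i)k}.\tag{1}$$
All other weights vanish. The constants $w_i>0$ are normalized by $\sum_yw(x,y)=1$. The jumps of type $i$ and level $k$ from one neuron have total weight at most $w_iq_i^{-s_ik}$.

The linearized dynamics is generated by a sum of commuting operators, one for each factor. Its heat kernel factorizes, so the spectral dimension is $d_s=\sum_i2/s_i$.

A finite network is a box with all outside neurons removed. We call a box with $n$ neurons and sides $U_i$ *$\delta$-regular* if
$$n^\delta\le U_i^{s_i}\le n^{1-\delta}\quad\text{for all }i.\tag{2}$$
If $d_s>2$, large boxes with $U_i^{s_i}\asymp n^{2/d_s}$ are $\delta$-regular for small $\delta$. For $D=1$ and $\sigma<N$, every ball is.

### B. Dynamics

Neuron $x$ carries $n_x$ spikes. Each spike decays at rate $\alpha$, and neuron $y$ emits spikes at rate $f(u_y)$, where $u_y=\sum_xw(x,y)n_x$. We assume that
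$$0\le f(u)\le\min\{bu,\,f_{\max}\},\qquad r:=b-\alpha>0.\tag{3}$$
The condition $r>0$ can always be met by increasing $b$. The prototype of Ref. [2] is $f(u)=bs_0(1-e^{-u/s_0})$, for which $r=|\mu|$.

Unless stated otherwise, the process starts from one spike. Let $S(t)$ be the number of spikes born by time $t$, including the first. A neuron *has fired* if it has carried a spike. In a finite network, $T_{1/2}\le\infty$ is the time at which half of the neurons have fired.

Let each new spike choose a parent among the live spikes, with probability proportional to the weight. A given spike at $x$ then has offspring at $y$ at rate
$$w(x,y)\,f(u_y)/u_y\le b\,w(x,y).\tag{4}$$
Each spike thus has an ancestral line, which is a finite sequence of jumps.

### C. The exponent and the growth profile

Let $P>0$ be the unique solution of
$$\sum_{i=1}^D\frac{1}{(1+s_i)^P-1}=1,\qquad\text{that is,}\qquad\sum_{i}\sum_{k\ge1}a_i^{kP}=1.\tag{5}$$
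Then $P-1$ has the sign of $d_s-2$. When $P>1$ we put $\Delta=P/(P-1)$. If all $s_i$ equal $s<D$, then
$$\Delta=\frac{\ln(D+1)}{\ln[(D+1)/(1+s)]}.\tag{6}$$

Consider finite words in the letters $(i,k)$, with $1\le i\le D$ and $k\ge1$. The letter $(i,k)$ has weight $a_i^k$. The weight $\lambda_\omega$ of a word $\omega$ is the product of the weights of its letters, and the empty word has weight $1$.

Let $\mathcal N(z)$ count the words with $\lambda_\omega\ge1/z$. Let $\mathcal N_i(z)$ count those among them whose first letter has type $i$. Separating the first letter $(i,1)$ from $(i,k)$ with $k\ge2$ gives
$$\mathcal N(z)=1_{z\ge1}+\sum_i\mathcal N_i(z),\qquad \mathcal N_i(z)=\mathcal N_i(a_iz)+\mathcal N(a_iz).\tag{7}$$
Define
$$m(\tau)=\int_0^1\min\{\tau,\mathcal N(1/\lambda)\}\,d\lambda.\tag{8}$$
This function is concave and piecewise linear. Its slope on $[j-1,j]$ is the $j$th largest weight of a word, counted with multiplicity.

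We call the factors *commensurate* if all the $\ln(1+s_i)$ are integer multiples of one number.

**Lemma 1.** *We have $\mathcal N(z)\asymp z^P$ for $z\ge1$. If $P>1$, then $m(\tau)\asymp\tau^{1/\Delta}$ for $\tau\ge1$. In that case $m(\tau)/\tau^{1/\Delta}$ converges as $\tau\to\infty$ if and only if the factors are not commensurate.*

*Proof.* The function $Z(y)=e^{-Py}\mathcal N(e^y)$ solves $Z=e^{-Py}1_{y\ge0}+Z*\pi$, where $\pi$ puts mass $a_i^{kP}$ at $k\ln(1/a_i)$. By (5), $\pi$ is a probability measure, and it has finite mean.

The key renewal theorem [13, Sec. XI.1] shows that $Z$ has a positive finite limit if $\pi$ is nonarithmetic. If $\pi$ has span $h$, the same holds along the multiples of $h$. Since $\mathcal N$ is monotone, $\mathcal N(z)\asymp z^P$ in both cases.

The substitution $\lambda=\tau^{-1/P}y$ in (8) gives the order of $m$. By dominated convergence it also gives the limit in the nonarithmetic case.

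In the arithmetic case, $m'$ drops infinitely often by a factor of at least $e^h$. This is incompatible with $m(\tau)\sim c\tau^{1/\Delta}$, which by concavity would imply $m'(\tau)\sim(c/\Delta)\tau^{1/\Delta-1}$. ∎

## III. A lower bound for the spreading time

For $t\ge2$, let $\mathcal E(t)$ equal $t^{1/\Delta}$ if $d_s>2$, $\ln^2t$ if $d_s=2$, and $\ln t$ if $d_s<2$.

**Theorem 1.** *Assume (3). On $X$ and on every box,*
$$\ln\mathbb E\,S(t)\le C\,\mathcal E(t)\qquad(t\ge2).$$
*Consequently, in a box with $n$ neurons, with probability tending to one as $n\to\infty$,*
$$T_{1/2}\ge\begin{cases}c(\ln n)^\Delta,&d_s>2,\\ \exp(c\sqrt{\ln n}),&d_s=2,\\ n^c,&d_s<2.\end{cases}$$

The theorem covers the trees simulated in Ref. [2]. For $N=1$ it gives $\Delta\simeq1.47$ at $\sigma=1/4$ and $\Delta\simeq2.41$ at $\sigma=1/2$.

*Physical picture (heuristic).* Let $R$ be a box with $i$th side $V$. A saturated box $L$ can seed the translates of $R$ in direction $i$ up to a side $V'$ with $\ln V'=a_i(\ln V+\ln|L|)$. The times needed to fill $L$ and $R$ add. Iterating, the logarithm of the final volume is a sum of logarithms of smaller volumes, with coefficients $a_i^k$. If these logarithms grow as $t^{1/\Delta}$, the best allocation of time among the smaller boxes leads to (5).

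*The cutting schedule.* Take a finite sequence of jumps. For a jump $e$ of type $i$ and level $k$, write $\ell(e)=k\ln q_i$ and $s(e)=s_i$. Cutting out some of the jumps divides the sequence into *pieces*, which may be empty. The *leader* of type $i$ in a piece is its jump of type $i$ with the highest level, the earliest one in case of a tie. A leader remains a leader when other jumps are cut.

Let a parameter $\lambda$ decrease from $1$ to $0$, starting with no cuts. The rule is:

> A jump of type $i$ that becomes a leader at $\lambda_e$ is cut at $a_i\lambda_e$.

Cuts that fall due together are made in any order. Let $\mathcal C_\lambda$ be the set of jumps cut at parameter values $\ge\lambda$, and $\mathcal L_\lambda$ the set of leaders of the resulting pieces. Put
$$\chi_\lambda=\sum_{e\in\mathcal L_\lambda}\ell(e)-\sum_{e\in\mathcal C_\lambda}s(e)\ell(e),\qquad \chi'_\lambda=\sum_{e\in\mathcal L_\lambda\cup\,\mathcal C_\lambda}s(e)\ell(e).$$

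**Lemma 2 (Cutting).** *For every sequence of jumps there are at most $\mathcal N(1/\lambda)$ pieces at parameter $\lambda$. Moreover, for $0<\theta\le1$,*
$$\int_\theta^1\chi_\lambda\,d\lambda\le\theta\chi'_\theta.\tag{9}$$

*Proof.* Initially there is at most one leader of each type. A cut of type $i$ creates at most two leaders of type $i$. It creates at most one leader of each other type, because the old leader of that type keeps its role in one of the two new pieces.

By induction, using (7), an initial leader of type $i$ and the leaders descending from it account for at most $\mathcal N_i(1/\lambda)$ cuts. Hence there are at most $1+\sum_i\mathcal N_i(1/\lambda)=\mathcal N(1/\lambda)$ pieces.

For (9), consider one jump of type $i$, and note that $1-a_i=s_ia_i$. If it is cut at $\theta$ or earlier in the schedule, it contributes
$$\big[(1-a_i)\lambda_e-s_i(a_i\lambda_e-\theta)\big]\ell(e)=\theta s_i\ell(e)$$
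to the integral. If it is a leader at $\theta$, then $\lambda_e<\theta/a_i$, and it contributes $(\lambda_e-\theta)\ell(e)\le\theta s_i\ell(e)$. All other jumps contribute nothing. ∎

Roughly, $e^{\chi_\lambda}$ bounds the number of spikes whose ancestral lines have the given leaders and cuts. Each piece can at most saturate its box, and each cut jump costs its rate. Inequality (9) says that these gains and costs cancel on average over $\lambda$.

**Proposition 1.** *Assume (3) and put $\bar K=2+f_{\max}/\alpha$. On $X$ and on every box, for $t\ge2$,*
$$\ln\mathbb E\,S(t)\le m\!\left(\frac{rt}{\ln\bar K}\right)\ln\bar K+C\,\mathcal E(t),$$
*where $C$ does not depend on $f_{\max}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* By (8) and Lemma 1, the first term in Proposition 1 is also $O(\mathcal E(t))$. The bounds on $T_{1/2}$ follow from $\mathbb P(T_{1/2}\le t)\le2\,\mathbb ES(t)/n$. ∎

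## IV. Sharpness of the bound

**Theorem 2.** *Let $d_s>2$ and $b_0>\alpha$. There is $K_0$ with the following property. Suppose that $f$ satisfies (3) and $f(u)\ge b_0\min\{u,K_0\}$. Then for each $\delta>0$ and all large $\delta$-regular boxes with $n$ neurons, $\mathbb P(T_{1/2}<\infty)\ge c$ and*
$$c(\ln n)^\Delta\le\mathbb E\,[\,T_{1/2}\mid T_{1/2}<\infty\,]\le C(\ln n)^\Delta .$$

For the prototype, the hypothesis holds for every $b>\alpha$ if $s_0$ is large (weak saturation). It also holds for every $s_0$ if $b$ is large (strong coupling).

For example, one tree with $N=1$ and $\sigma=3/2$ has a spreading time that is at least a power of $n$. Under the hypotheses of the theorem, the product of two such trees has a spreading time of order $(\ln n)^\Delta$, with $\Delta=\ln3/\ln1.2\simeq6.03$.

### A. Good boxes

We work with the firing rate $b_0\min\{u,K\}$, where $K\ge1$, and put $r_0=b_0-\alpha$. This rate is nondecreasing. By the standard coupling, deleting spikes or suppressing inputs only lowers the process, and any model with a larger firing rate dominates it.

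We choose $\epsilon\in(0,1/8]$, then a large integer $k_0$, then a large $K$. In Secs. IV A, IV B and Appendix B, the constants $c,C$ do not depend on these three parameters.

A *cell* $Q$ is a box whose sides all have level $k_0$. It is *$M$-lit* if it holds at least $M$ spikes and all its neurons have fired. Fix $\kappa\in(0,1]$ with $\alpha/(\alpha+r_0/2)\le4^{-\kappa}$.

Let $B$ be a box made of cells. Start the process restricted to $B$ from a configuration with $j\ge1$ occupied neurons. We call $B$ *$(T,M,\eta)$-good* if, for every such configuration, with probability at least $1-(2j)^{\eta-\kappa}$, at least a fraction $1-\eta$ of its cells are $M$-lit at time $T$. We call $\eta$ the *defect*.

**Lemma 3 (One cell).** *If $k_0$ and then $K$ are large enough, a cell is $(v\ln K/r_0,\ K^{(1-\epsilon)v},\ 0)$-good for every $v\in[\epsilon,1]$.*

**Lemma 4 (Gluing).** *Let $L\subset R\subset B$ be boxes made of cells. Suppose that $L$ and $R$ have the same $i$th side $V$, and that $B$ is obtained from $R$ by enlarging this side to $JV$. Let $L$ be $(T_L,M_L,\eta)$-good and $R$ be $(T_R,M,\eta)$-good, with $\eta\le\kappa/3$. Put*
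$$H=M_L|L|/|Q|,\qquad \nu=V\min\{1,\ H(JV)^{-1-s_i}\}.$$
*If $H,J\ge\ln^3|B|$ and $|B|\ge C$, then $B$ is $(T_L+T_R+1,\ M,\ \eta+\eta')$-good, where $\eta'=C\nu^{-\kappa/2}+2J^{-1/4}$.*

*Proofs.* See Appendix B. ∎

### B. The optimal boxes

Fix $\varphi\in[\epsilon,1]$. Let $h(z)$ equal $0$ for $z<1$, $\varphi$ for $z=1$, and $1$ for $z>1$. Set
$$\mathcal T(z)=\sum_\omega h(\lambda_\omega z),\qquad\mathcal M(z)=\sum_\omega\lambda_\omega h(\lambda_\omega z).$$
Then $\mathcal M=m(\mathcal T)$. Let $\mathcal T_i,\mathcal M_i$ be the same sums over the words whose first letter has type $i$. As in (7), we have $\mathcal T=h+\sum_i\mathcal T_i$, $\mathcal M=h+\sum_i\mathcal M_i$, and
$$\mathcal T_i(z)=\mathcal T_i(a_iz)+\mathcal T(a_iz),\qquad\mathcal M_i(z)=a_i\big[\mathcal M_i(a_iz)+\mathcal M(a_iz)\big].\tag{10}$$

To leave room for errors, put
$$\gamma=\frac{P-1}2,\qquad\pi_i=\frac1{a_i^{-P}-1},\qquad g_i(z)=\pi_i\,(z^\gamma-a_i^{-\gamma})_+ .$$
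By (5), $\sum_i\pi_i=1$. Let $V_i(z)$ be the largest power of $q_i$ not exceeding
$$q_i^{k_0}\,K^{(1-2\epsilon)\mathcal M_i(z)}\,e^{g_i(z)}.$$
It is nondecreasing in $z$. For $\mathbf z\in[1,\infty)^D$, let $B(\mathbf z)$ be a box with sides $V_i(z_i)$. We call $\mathbf z$ *admissible* if $\max_ia_iz_i\le\min_jz_j$.

**Proposition 2.** *Let $d_s>2$. If $k_0$ and then $K$ are large enough, the following hold, with $\Theta=(1+\epsilon)\ln K/r_0$.*

1. *For every $\varphi$ and every admissible $\mathbf z$, the box $B(\mathbf z)$ is $(T,K^{1-\epsilon},\kappa/4)$-good for some $T\le\Theta\,[1+\sum_i\mathcal T_i(z_i)]-1$.*
2. *Let $\tau\ge\epsilon$, and start on $X$ with $j$ occupied neurons in one cell. With probability at least $1-(2j)^{-\kappa/2}$, there are at least $cK^{(1-C\epsilon)m(\tau)}$ spikes at some time not exceeding $\Theta\tau$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Take $\epsilon=1/8$ and $\varphi=1$, and let $k_0$ and $K_0=K$ be as in Proposition 2. Constants may now depend on everything except $n$.

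For large $z$ we have $\ln V_i(z)\asymp z^{P-1}$, and (2) gives $\ln U_i\asymp\ln n$. Choose $z\asymp(\ln n)^{1/(P-1)}$ so that $c\ln U_i\le\ln V_i(z)\le\frac12\ln U_i$ for all $i$. The box $B(z,\dots,z)$ is good, with time at most $Cz^P\le C(\ln n)^\Delta$.

Divide the missing levels of each side into $j_0$ nearly equal groups, where $j_0$ is a large constant. Add the groups one at a time, always to a side $V$ for which $\vartheta=\ln V/\ln U_i$ is smallest. At each step apply Lemma 4 with $L=R$ equal to the current box. Then $|L|\ge n^\vartheta$, while $V^{s_i}\le n^{(1-\delta)\vartheta}$ by (2). Hence
$$VH(JV)^{-1-s_i}\ge c\,n^{\delta\vartheta}J^{-1-s_i}.$$
Here $\vartheta\ge c$ and $n^{c/j_0}\le J\le Cn^{1/j_0}$. For $j_0$ large, $\nu$, $H$ and $J$ therefore all exceed a positive power of $n$.

After $Dj_0$ steps the whole network is good, with defect at most $\kappa/3$ and time $T\le C(\ln n)^\Delta$. Thus, from any nonzero configuration, half of the neurons fire within time $T$ with probability at least $c$. This gives $\mathbb P(T_{1/2}<\infty)\ge c$. By the Markov property it also gives $\mathbb P(jT<T_{1/2}<\infty)\le(1-c)^j$. The upper bound follows, and the lower bound follows from Theorem 1. ∎

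### C. Dependence on the spectral dimension

**Proposition 3.** *Fix $d_s>2$. A single hierarchy has $\Delta=\Delta_1:=\ln2/\ln[2d_s/(d_s+2)]$. Every product with $D\ge2$ and the same $d_s$ has $\Delta>\Delta_1$, and every value in $(\Delta_1,\infty)$ occurs.*

*Proof.* Put $\bar s=2/d_s$, so that $1/\bar s=\sum_i1/s_i$. For $D\ge2$ we have $\bar s<s_i$ for all $i$. Since $P>1$, the function $s/[(1+s)^P-1]$ is strictly decreasing. Hence (5) gives $1<1/[(1+\bar s)^P-1]$. So $P$ is smaller, and $\Delta$ is larger, than for one hierarchy.

For equal factors $s_i=D\bar s$, and (6) diverges as $D\to\infty$. For fixed $D$, $\Delta$ tends to $\Delta_1$ as $s_2,\dots,s_D\to\infty$ with $d_s$ fixed. Continuity gives all intermediate values. ∎

## V. Weak saturation and the zero-loop law

**Theorem 3.** *Let $d_s>2$. Let $F\ge0$ be bounded and nondecreasing, with $F(u)\le bu$ and $F'(0)=b>\alpha$. Consider the model on $X$ with $f(u)=KF(u/K)$, and put*
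$$\Phi_K(t)=m\!\left(\frac{rt}{\ln K}\right)\ln K .$$
*For every $\rho>0$, all sufficiently large $K$, and all $t\ge\rho\ln K$,*
$$\left|\frac{\ln\mathbb ES(t)}{\Phi_K(t)}-1\right|\le\rho,\qquad\mathbb P\left(\left|\frac{\ln S(t)}{\Phi_K(t)}-1\right|>\rho\ \middle|\ \text{activity never dies out}\right)\le\rho .$$

*Proof.* Throughout, $o(1)$ refers to $K\to\infty$, uniformly in $t\ge\rho\ln K$.

In Proposition 1 we have $\ln\bar K=(1+o(1))\ln K$. By concavity of $m$, the first term there is $(1+o(1))\Phi_K(t)$. Lemma 1 gives
$$\Phi_K(t)\ge c_\rho\,t^{1/\Delta}(\ln K)^{1-1/\Delta},$$
so the second term is $o(1)\Phi_K(t)$. Thus $\ln\mathbb ES(t)\le(1+o(1))\Phi_K(t)$. By Markov's inequality, $\ln S(t)>(1+\rho)\Phi_K(t)$ has probability $o(1)$.

For the opposite bound, fix $b_0<b$ close to $b$. There is $c_0>0$ with $f(u)\ge b_0\min\{u,c_0K\}$, so Proposition 2 applies with $c_0K$ in place of $K$. Letting $\tau\to\infty$ in part 2 shows that activity survives with probability at least $1-2^{-\kappa/2}$.

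While the process is alive, each unit of time ends with some cell fully occupied with probability at least $c_Q>0$, independently of $K$. On survival, this happens before time $\sqrt{\ln K}$, apart from an event of probability $o(1)$. From that moment apply part 2 with $j=|Q|$ and $\tau=(t-\sqrt{\ln K})/\Theta$.

If $b_0$ is close enough to $b$ and $\epsilon$ is then small enough, concavity of $m$ gives $\ln S(t)\ge(1-\rho/2)\Phi_K(t)$. The exceptional probability is at most $(2|Q|)^{-\kappa/2}+o(1)$, which is small for large $k_0$. Both claims follow, since $\Phi_K(t)\to\infty$ uniformly. ∎

*Range of the zero-loop law.* Let $D=1$, $\sigma<N$ and $t_*=\ln K/|\mu|$. There are $2^{j-1}$ words of weight $a_1^j$ for $j\ge1$. Hence $\Phi_K$ has slope $|\mu|$ until $t_*$, and slope
$$|\mu|\left(\frac N{N+\sigma}\right)^j\qquad\text{for }2^{j-1}t_*<t<2^jt_* .$$
The front of Ref. [2] corresponds to the slope $|\mu|N/(N+\sigma)$ at all times after saturation. To leading order in $\ln K$, it is therefore correct until $2t_*$ and no longer. This one-factor profile is the counterpart of the percolation profile of Ref. [7].

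*Oscillations.* Consider the ratio of the $\limsup$ to the $\liminf$ of $t^{-1/\Delta}\ln\mathbb ES(t)$ as $t\to\infty$. By Theorem 3 and Lemma 1, as $K\to\infty$ this ratio tends to a number larger than $1$ for commensurate factors, and to $1$ otherwise. In the commensurate case the prefactor thus fails to converge for every large $K$. The criterion involves only the ratios $\sigma_i/N_i$, not the primes.

## VI. Sparse networks

The other small-world test of Ref. [2] uses path lengths in a sparse random network. We use the version with independent edges, and write $\operatorname{dist}$ for graph distance.

**Theorem 4.**

1. *Let $d_s>2$. Join the neurons of a $\delta$-regular box independently with probabilities $1-e^{-\beta w(x,y)}$. Given $\rho>0$, let $\beta$ be large enough. Then for large $n$, two independent uniformly chosen neurons satisfy $c(\ln n)^\Delta\le\operatorname{dist}\le C(\ln n)^\Delta$ with probability at least $1-\rho$.*
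2. *Let $1<s<d+1$ and $\beta>0$. In $\mathbb Z^d$, join all nearest neighbors. Join every other pair on a common axis-parallel line independently with probability $1-\exp(-\beta|x-y|^{-s})$. Let $Y$ be uniform in $\{0,\dots,2^l-1\}^d$. With probability tending to one as $l\to\infty$,*
$$c\,l^\Delta\le\operatorname{dist}(0,Y)\le C\,l^\Delta,\qquad\Delta=\frac{\ln(d+1)}{\ln[(d+1)/s]}.$$

*Proof.* See Appendix C. ∎

For $d=1$, part 2 is the estimate of Refs. [5,6]. For $d\ge2$, Proposition 3 shows that the exponent is strictly larger than Biskup's exponent for an isotropic kernel with the same tail of edge lengths.

## VII. Discussion and open problems

*What can be improved.* Polylogarithmic spreading extends to products whose factors are individually far from small-world. The logarithmic law, however, fails for every firing rate satisfying (3). Under the hypotheses of Theorem 2, the best possible exponent is the one determined by (5).

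*Open problems.*

1. The upper bound of Theorem 2 is not proved throughout the active phase. Near the critical point, a replacement for Lemma 3 is needed.
2. For incommensurate factors we show only that oscillations vanish as $K\to\infty$. We do not know whether $t^{-1/\Delta}\ln\mathbb ES(t)$ converges at fixed $K$.
3. For $d_s\le2$ we have only lower bounds on the spreading time.
4. Kernels with jumps along several factors at once are not covered.

## Appendix A: Proof of Proposition 1

Apply the cutting schedule to the ancestral line of every spike. Write $\mathcal N_\lambda=\mathcal N(1/\lambda)$ and $\Psi(J)=J\ln(e+t/J)$. The function $\Psi$ is increasing, and $\Psi(CJ)\le C\Psi(J)$ for $C\ge1$.

*Step 1: discarding long lines.* Choose $\gamma_0>0$ with $\Gamma=\sum_{i,k}w_iq_i^{-s_ik}e^{\gamma_0k}<\infty$. Give each spike the weight $\exp(\gamma_0\Sigma)$, where $\Sigma$ is the sum of the levels along its line. By (4), the spikes born by time $t$ have expected total weight at most $e^{b\Gamma t}$.

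Put $A=b\Gamma/\gamma_0$. The expected number of these spikes with $\Sigma>At$ is then at most $1$. Call the others *ordinary*, and define
$$Z_\lambda=\mathbb E\sum_{\rm ordinary}e^{-\chi_\lambda},\qquad Z'_\theta=\mathbb E\sum_{\rm ordinary}e^{\chi'_\theta}.$$

*Step 2: one record.* The *record* of a line cut at $j$ jumps consists of the types and levels of these jumps, in order, and the levels of the leaders in each of the $j+1$ pieces. An absent type is given level $0$.

By ultrametricity, a piece stays in the box $B$ around its starting point whose levels are those of its leaders. Hence the record determines $\chi_\lambda$ through
$$e^{\chi_\lambda}=\prod_{\rm pieces}|B|\prod_{\rm cuts}q_i^{-s_ik}.$$

Tag a spike and condition on the history up to its birth. Each neuron fires at rate at most $f_{\max}$. So the expected number of descendants of the tagged spike, itself included, that are alive in $B$ at a given later time is at most $1+f_{\max}|B|/\alpha\le\bar K|B|$. The expected number born in $B$ by time $t$ is at most $(1+\alpha t)\bar K|B|$. By (4), each live spike produces jumps of type $i$ and level $k$ at rate at most $Cq_i^{-s_ik}$.

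Apply these bounds successively, using the strong Markov property at the cut jumps, and integrate over their ordered times. The expected number of spikes born by time $t$ whose line can be cut with a given record is at most
$$(1+\alpha t)\,\bar K^{j+1}\,\frac{(Ct)^j}{j!}\,e^{\chi_\lambda}.\tag{A1}$$

For $Z'_\theta$, record instead the types and levels of the $j$ jumps in $\mathcal L_\theta\cup\mathcal C_\theta$, in order. By (4), a tagged spike has on average at most $e^{ru}$ live descendants after time $u$. It has on average at most $(1+bt)e^{ru}$ descendants born within time $u\le t$. The same argument bounds the expected number of spikes with a given record by
$$(1+bt)\,e^{rt}\,\frac{(Ct)^j}{j!}\,e^{-\chi'_\theta}.\tag{A2}$$

*Step 3: summing over records.* By Lemma 2, $j+1\le\mathcal N_\lambda$ in (A1). For either kind of record at parameter $\lambda$, there are at most $J=(D+1)\mathcal N_\lambda$ recorded levels. For an ordinary spike, their sum is at most $At$.

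For given $j$ there are therefore at most $D^j\binom{\lfloor At\rfloor+J}{J}$ records. For $x\ge0$, both $\binom{\lfloor x\rfloor+J}{J}$ and $\sum_{j\le J}x^j/j!$ are at most $(e+ex/J)^J$. Hence
$$\ln Z_\lambda\le\mathcal N_\lambda\ln\bar K+C\Psi(\mathcal N_\lambda),\qquad\ln Z'_\theta\le rt+C\Psi(\mathcal N_\theta).\tag{A3}$$

*Step 4: averaging over the schedule.* By (9), every spike satisfies
$$1\le\big(e^{\chi'_\theta}\big)^\theta\exp\int_\theta^1\ln\big(e^{-\chi_\lambda}\big)\,d\lambda .$$
On $[\theta,1]$, $\chi_\lambda$ changes only at the finitely many products of the $a_i$ that lie in this interval. The exponents $\theta$ and $d\lambda$ add up to $1$, so Hölder's inequality gives
$$\mathbb ES(t)\le1+(Z'_\theta)^\theta\exp\int_\theta^1\ln Z_\lambda\,d\lambda .$$

Put $\tau=rt/\ln\bar K$, and let $\theta$ be the largest $\lambda\le1$ with $\mathcal N_\lambda\ge\tau$. By (8), the first terms in (A3) contribute
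$$\theta rt+\ln\bar K\int_\theta^1\mathcal N_\lambda\,d\lambda=m(\tau)\ln\bar K .$$
By Lemma 1, $\mathcal N_\theta\le C\max\{1,\tau\}\le Ct$. So the remaining terms contribute at most
$$C\int_0^1\Psi\big(\min\{t,\lambda^{-P}\}\big)\,d\lambda .$$
If $P>1$, the substitution $\lambda=t^{-1/P}y$ bounds this integral by
$$t^{1-1/P}\int_0^\infty\min\{1,y^{-P}\}\ln\big(e+\max\{1,y^P\}\big)\,dy\le Ct^{1/\Delta}.$$
If $P\le1$, use $\Psi(J)\le J\ln(e+t)$. In all cases the contribution is $O(\mathcal E(t))$. ∎

## Appendix B: Construction of good boxes

### 1. Proof of Lemma 3

Let $w_Q<1$ be the total weight from a neuron to its own cell, and put $r_Q=b_0w_Q-\alpha$. For large $k_0$ we have $(1-\epsilon/2)r_0\le r_Q<r_0$. By monotonicity we may start with one spike on each of $j\le|Q|$ neurons.

While there are at most $K$ spikes, no input exceeds $K$. The number of spikes is then a linear birth–death process $Y_t$ with rates $b_0w_Q$ and $\alpha$. This process dies out with probability $(\alpha/b_0w_Q)^j\le4^{-\kappa j}$. The martingale $e^{-r_Qt}Y_t$ converges almost surely, and its limit is positive on survival [14, Chap. III].

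Therefore, apart from an event of probability $4^{-\kappa j}+o(1)$ as $K\to\infty$, $Y_t$ stays below $K$ until time $\ln K/r_0$ and exceeds $K^{(1-\epsilon)v}$ at time $v\ln K/r_0$. This holds uniformly in $v\in[\epsilon,1]$.

The cell is connected by positive weights. While it is nonempty, each unit of time ends with all its neurons occupied with probability at least $c_Q>0$, uniformly in $K\ge1$. So the probability that it is nonempty at time $v\ln K/r_0$ and some neuron has not fired is $o(1)$.

Finally, $4^{-\kappa j}<(2j)^{-\kappa}$, and there are only finitely many values of $j$. ∎

### 2. Proof of Lemma 4

Run independent processes in the translates of $L$ that partition $B$. Suppose that the nonempty ones start with $j_1,j_2,\dots$ occupied neurons. They all fail with probability at most
$$\prod_k(2j_k)^{\eta-\kappa}\le(2j)^{\eta-\kappa}.$$

Fix a translate $L'$ and condition on a successful evolution inside it. At time $T_L$ it holds at least $H/2$ spikes. Except with probability $e^{-cH}$, at least $cH$ of them survive for another unit of time. Condition on these survivors, and let $R'$ be the translate of $R$ containing $L'$.

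For $y\in B\setminus R'$, let $H_y$ be the number of survivors on the line through $y$ in direction $i$. By (1), their input to $y$ is at least $w_i(JV)^{-1-s_i}H_y$. Suppress all other inputs. Then the neurons $y$ are occupied at time $T_L+1$ independently, with probabilities at least $c\min\{1,(JV)^{-1-s_i}H_y\}$.

Each of the other $J-1$ translates of $R$ meets each line of $B$ in direction $i$ in $V$ neurons. Since $\min\{1,\cdot\}$ is subadditive, its expected number of occupied neurons is at least $c\nu$. By the Chernoff bound, it has at least $c\nu/2$ of them except with probability $e^{-c\nu/8}$.

Now run these translates independently for time $T_R$. Since $\kappa-\eta\ge\kappa/2$, each fails with probability at most $C\nu^{-\kappa/2}$. By Hoeffding's inequality, except with probability $e^{-2\sqrt J}$, at most $CJ\nu^{-\kappa/2}+J^{3/4}$ of them fail. Counting $R'$ as a failure, the fraction of $M$-lit cells in $B$ is then at least $1-\eta-\eta'$.

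Sum the exceptional probabilities over the at most $|B|$ choices of $L'$. The total failure probability is at most
$$(2j)^{\eta-\kappa}+|B|\big(e^{-cH}+e^{-2\sqrt J}\big)\le(2j)^{\eta-\kappa}+|B|^{-3}\le(2j)^{\eta-\kappa+1/|B|}.$$
The last step uses $j\le|B|$ and $\kappa\le1$. Since $1/|B|\le\eta'$, the lemma follows. ∎

### 3. Proof of Proposition 2

*The recursion.* Put $\zeta=\max_ia_iz_i$ and $a=\max_ia_i$. If $\zeta<1$, then $B(\mathbf z)$ is a cell and all $\mathcal T_i(z_i)$ vanish. Lemma 3 with $v=1$ then gives part 1 with defect $0$.

If $\zeta\ge1$, choose $i$ with $a_iz_i=\zeta$. Let $\mathbf z'$ be $\mathbf z$ with $z_i$ replaced by $\zeta$. Both $\mathbf z'$ and $(\zeta,\dots,\zeta)$ are admissible, and
$$L=B(\zeta,\dots,\zeta)\ \subset\ R=B(\mathbf z')\ \subset\ B=B(\mathbf z)$$
have the form required by Lemma 4.

For $R$ we use the induction hypothesis. For $L$ we use it if $\zeta>1$, and we use Lemma 3 with $v=\varphi$ if $\zeta=1$. In both cases, for large $K$,
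$$M_L=K^{(1-\epsilon)h(\zeta)},\qquad T_L\le\Theta\,\mathcal T(\zeta)-1 .$$
By (10), $T_L+T_R+1$ obeys the time bound in part 1.

Along any chain of this recursion, $\zeta$ does not increase. Within $D$ steps it is multiplied by a factor of at most $a$, since a coordinate that has been replaced by $\zeta$ contributes at most $a\zeta$ afterwards. The recursion therefore terminates.

*The parameters in Lemma 4.* Here $V=V_i(\zeta)$ and $JV=V_i(z_i)$. By (10),
$$\mathcal M_i(\zeta)+\sum_j\mathcal M_j(\zeta)-\frac{\mathcal M_i(z_i)}{a_i}=-h(\zeta).$$
Since $1+\pi_i=\pi_ia_i^{-P}$ and $1+\gamma<P$,
$$g_i(\zeta)+\sum_jg_j(\zeta)-\frac{g_i(z_i)}{a_i}\ge\pi_i\big(a_i^{-P}-a_i^{-1-\gamma}\big)\zeta^\gamma-C\ge c\zeta^\gamma-C .$$
Together these give
$$\ln\big[VH(JV)^{-1-s_i}\big]\ge\epsilon\,h(\zeta)\ln K-s_ik_0\ln q_i+c\zeta^\gamma-C.\tag{B1}$$
Also $h(\zeta)\ge\epsilon$ and $V\ge2^{k_0}e^{c\zeta^\gamma-C}$. Hence, for large $K$,
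$$\nu\ge2^{k_0}e^{c\zeta^\gamma-C}.$$

Lemma 1 gives $\mathcal T(\zeta)\ge c\epsilon\zeta^P$. Only words of weight at least $1/z_i$ contribute to $\mathcal M_i(z_i)-\mathcal M_i(\zeta)$, and their contributions are nonnegative. Therefore
$$\mathcal M_i(z_i)-\mathcal M_i(\zeta)\ge\frac{\mathcal T_i(z_i)-\mathcal T_i(\zeta)}{z_i}=\frac{\mathcal T(\zeta)}{z_i}\ge c\epsilon\zeta^{P-1}.$$
Similarly $\mathcal M(\zeta)\ge\mathcal T(\zeta)/\zeta\ge c\epsilon\zeta^{P-1}$. On the other hand, $z_j\le\zeta/a_j$ for all $j$, and $\mathcal M(z)\le Cz^{P-1}$. For large $K\ge|Q|$ it follows that
$$H,J\ge K^{c\epsilon\zeta^{P-1}},\qquad|B|\le K^{C\zeta^{P-1}}.$$
So the size conditions of Lemma 4 hold.

*The defect.* The defect of $B(\mathbf z)$ is at most the largest sum of the increments $\eta'$ along a chain of the recursion. A chain has at most $D$ values of $\zeta$ in each interval $[a^{-j},a^{-j-1})$. Hence this sum is at most
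$$C\sum_{j\ge0}\Big[2^{-\kappa k_0/2}\exp\big(-ca^{-j\gamma}\big)+K^{-c\epsilon a^{-j(P-1)}}\Big].$$
This is below $\kappa/4$ when $k_0$ and then $K$ are large. In particular the condition $\eta\le\kappa/3$ holds at every step, and part 1 is proved.

*Part 2.* Apply part 1 to $B(z,\dots,z)$ if $z>1$, and Lemma 3 if $z=1$. With the stated probability we obtain at least $cK^{(1-2\epsilon)m(\mathcal T(z))}$ spikes at a time not exceeding $\Theta\mathcal T(z)$.

If $\varphi$ were allowed to range over $[0,1]$, then $\mathcal T(z)$ would take every nonnegative value. Suppose that the value $\tau\ge\epsilon$ requires $\varphi<\epsilon$. Then $z>1$, and we lower $z$ slightly. This lowers $\mathcal T(z)$ by at most $\epsilon\mathcal N(z)\le C\epsilon\tau$.

We can therefore always arrange that $(1-C\epsilon)\tau\le\mathcal T(z)\le\tau$. Concavity of $m$ completes the proof. ∎

## Appendix C: Proof of Theorem 4

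In part 2 we take $D=d$, $q_i=2$ and $s_i=s-1$. The stated exponent is then (6).

*Lower bounds.* For each vertex within distance $t$ of a fixed vertex, choose a geodesic and treat it as the ancestral line in Appendix A. The edges of a self-avoiding path are independent, and expected degrees are bounded. Counting self-avoiding paths of length at most $t$ therefore gives Step 1 and (A2), with a suitable constant in place of $r$.

In place of (A1), sum over the endpoints of the $j$ distinct cut edges and over the final vertex. This gives the bound $C^je^{\chi_\lambda}$. Steps 3 and 4 now apply with $\bar K=2$. They show that the ball of radius $t$ has expected volume at most $\exp(Ct^{1/\Delta})$.

On $\mathbb Z^d$, give an edge the level $k$ if $2^{k-1}\le|x-y|<2^k$. A piece with $b$ edges and leader levels $k_1,\dots,k_d$ has at most $(2b+1)^d\prod_i2^{k_i}$ possible endpoints. We add the lengths of the pieces to the record. With at most $J$ pieces, the arithmetic–geometric mean inequality bounds the resulting extra factor by
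$$\binom{t+J}{J}(1+2t/J)^{dJ}\le e^{C\Psi(J)}.$$
So the same volume bound holds. Markov's inequality gives both lower bounds.

*Upper bounds.* Read "time" as graph distance from the initial set, and call a cell lit when all its vertices have been reached. Take $\kappa=1$, $\epsilon=1/8$ and $\varphi=1$.

Lemma 4 holds with $M=M_L=\beta|Q|$. Indeed, a vertex $y$ is adjacent to one of $H_y$ reached vertices on its line with probability at least $c\min\{1,\beta(JV)^{-1-s_i}H_y\}$, and no survival step is needed. For a fixed $L'$, the three stages of the proof use disjoint sets of edges: those inside $L'$, those from $L'$ to $B\setminus R'$, and those inside the other translates of $R$. This gives the required independence.

If a cell is good with time $T_0$, the recursion in Proposition 2 gives its time bound with $\Theta=T_0+1$. The enlargement in the proof of Theorem 2 is unchanged. It remains to supply good cells.

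For part 1, choose $k_0$ and $K$ as before. Take $\beta\ge K$ so large that all edges of positive weight in a cell are present with probability close to $1$. A cell is then good with $T_0=D$.

Start from the whole cell of a given neuron. Except with probability $(2|Q|)^{-1/2}$, two thirds of the network is reached within distance $C(\ln n)^\Delta$. Any two such sets intersect. Taking $k_0$ and then $\beta$ large proves the upper bound in part 1.

For part 2, identify $\{0,\dots,2^l-1\}$ with a ball of level $l$ through binary digits. A jump of level $k$ has Euclidean length less than $2^k$. The graph thus dominates a hierarchical one with weights $2^{-sk}$, in which every cell is connected by nearest-neighbor edges. So a cell is good with $T_0=d2^{k_0}$.

Here $\beta$ is fixed. Take $K=2^{\gamma_1k_0}$ with $0<\gamma_1<d+1-s$. For large $k_0$,
$$M=\beta2^{dk_0}\ge K\,2^{(s-1)k_0},$$
and the extra factor cancels the negative term $-s_ik_0\ln q_i$ in (B1). Hence $\nu\ge2^{ck_0}e^{c\zeta^\gamma-C}$. Since $|Q|\le K^C$, the other estimates in Appendix B 3 are unchanged, and the total defect is small for large $k_0$.

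The cube $\{0,\dots,2^l-1\}^d$ satisfies (2) for some $\delta>0$. At least $l$ of its vertices lie within $l$ nearest-neighbor steps of $0$, and the same holds for $Y$. Start from each of these two sets. Except with probability $2(2l)^{-1/2}$, both reach two thirds of the cube within distance $Cl^\Delta$. The two reached sets intersect, which proves the upper bound. ∎
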